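# When do overlapping blocks improve empirical Bayes wavelet shrinkage?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian block prior can be extended to overlapping blocks by adding either the variances or the precisions of the blocks that contain a coefficient. We compare the two extensions in the Gaussian sequence model, over Besov balls with $p<2$ and $s=\alpha+1/2-1/p>0$. The priors are independent across resolution levels and have $d\le n^{1/(2\alpha+1)}$ data-driven hyperparameters. Except when the two terms in a minimum below coincide, the best worst-case risk has exact order $(n^{2s}d^{a})^{-1/(2s+1)}$. When variances add, $a=\min(2/p-1,2s)$, as for disjoint blocks, even if the blocks are replaced by arbitrary covariance matrices. When precisions add and each coefficient lies in at most $r$ blocks, $a=\min(2/p-1,2rs)$. Arbitrary precision matrices give $a=2/p-1$. For each $r$, a penalised marginal likelihood procedure attains the corresponding rate without knowledge of the ball.

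*Key words:* Besov space, Block shrinkage, Group testing, Marginal likelihood, Variance components

## 1. Introduction

Suppose that a function $f$ is to be recovered from

$$y_i=f(i/n)+\sigma z_i,\qquad i=1,\ldots,n, \tag{1}$$

with independent standard normal errors. Block methods transform the data to a wavelet basis and shrink the coefficients in groups. We study them in the sequence model that is the usual idealisation of (1).

Hall et al. (1999) and Cai (1999) analysed blocks of prescribed length, and Cai and Silverman (2001) used overlapping windows. Cai and Zhou (2009) selected the length and the threshold by unbiased risk estimation. Among empirical Bayes methods, those of Johnstone and Silverman (2005) and Zhang (2005) attain the minimax rate over Besov balls with $p<2$ by fitting non-Gaussian priors.

Gaussian priors are more limited on these balls. A fixed Gaussian prior gives a linear estimator, and linear estimators lose a power of $n$ (Donoho and Johnstone, 1998). Agapiou and Wang (2024) proved the corresponding bound for posterior contraction. Ročková and Rousseau (2021) showed that several Gaussian priors with a global hyperparameter do not adapt to varying local smoothness.

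The Bayesian BlockNorm (BBN) estimator of Wang and Walker (2010) lies between these two groups of methods. Its prior is Gaussian, but every block has its own variance, fitted by marginal likelihood. It needs neither a mixture nor a separate threshold. The rate stated for it when $p<2$ is the linear minimax rate, which leaves open what the fitted variances gain.

We ask how much $d$ fitted variances can gain, and whether they gain more when the blocks overlap. The BBN prior is both a sum of independent block effects and a product of block densities. Once blocks overlap, the first description adds variances and the second adds precisions. A similar distinction is known for the overlapping group lasso (Jacob et al., 2009; Jenatton et al., 2011).

For priors independent across levels, $d\le n^{1/(2\alpha+1)}$, and outside some boundary cases, we find the exact order of the risk for both constructions. No model with $d$ variance components improves on $d$ disjoint blocks, whatever its covariance matrices and however it is tuned. When $\alpha<2/p-1$, adding precisions gains a power of $d$, and a bounded amount of overlap is as good as arbitrary precision matrices. We know of no earlier bounds that separate the two constructions.

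Section 2 defines the priors and the procedure. Section 3 states the results, Section 4 illustrates them, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. The model

### *2.1. Wavelet coefficients and Besov balls*

We observe

$$x_{jk}=w_{jk}+\sigma_nz_{jk},\qquad j\ge0,\quad k=0,\ldots,2^j-1, \tag{2}$$

where $\sigma_n=n^{-1/2}$ and the $z_{jk}$ are independent standard normal variables. Thus $\sigma$ is known and scaled to one. Write $w_j$ and $x_j$ for the vectors at level $j$. Throughout,

$$0<p<2,\qquad 0<q\le\infty,\qquad \kappa=2/p-1,\qquad s=\alpha-\kappa/2>0.$$

The Besov ball $\Theta=b^\alpha_{p,q}(M)$ consists of the $w$ for which the sequence $(2^{js}\|w_j\|_p)_{j\ge0}$ has $\ell_q$ norm at most $M$. The risk of an estimator is $\mathrm E\|\hat w-w\|_2^2$.

Put $T=n^{1/(2\alpha+1)}$ and

$$\Psi_a(n,d)=\left(n^{2s}d^{a}\right)^{-1/(2s+1)}.$$

The linear minimax rate over $\Theta$ is $\Psi_a(n,1)=n^{-2s/(2s+1)}$. The minimax rate is $\Psi_\kappa(n,T)=n^{-2\alpha/(2\alpha+1)}$. For both, see Donoho and Johnstone (1998).

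### *2.2. Two extensions of the BlockNorm prior*

Under the prior $w_j\sim N(0,\sigma_n^2K)$, the posterior mean is $Bx_j$ with $B=K(I+K)^{-1}$. Let $P_G$ be the coordinate projection onto a block $G$. The BBN prior takes $K=\sum_l\beta_lP_{G_l}$ with disjoint blocks, and maximising the marginal likelihood gives

$$\hat w_G=\left(1-\frac{|G|\sigma_n^2}{\|x_G\|_2^2}\right)_+x_G. \tag{3}$$

We consider three kinds of family of shrinkage matrices. In each, $\beta$ ranges over $[0,\infty)^d$ and limit points are included.

* A *variance family* consists of the matrices $K(I+K)^{-1}$ with $K=\sum_{l=1}^d\beta_lK_l$. The $K_l$ are fixed positive semidefinite matrices, which need not commute.
* A *precision family* consists of the matrices $(I+\sum_{l=1}^d\beta_lQ_l)^{-1}$, with fixed positive semidefinite $Q_l$. These are smoothers with several quadratic penalties, as in Wood (2000).
* A *block family of depth $r$* is a precision family with $Q_l=P_{G_l}$ in which no index belongs to more than $r$ blocks. The blocks need not be intervals.

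Fix a variance family at each level, and let $\hat w_j=\hat B_jx_j$, where $\hat B_j$ is chosen from that family by any measurable function of all the data. Let $R_{\rm var}(n,d)$ be the infimum of $\sup_\Theta\mathrm E\|\hat w-w\|_2^2$ over all such families and rules. Define $R_{\rm prec}(n,d)$ and $R_r(n,d)$ in the same way for precision families and for block families of depth $r$.

These definitions allow $d$ hyperparameters at every level, which makes the lower bounds stronger. The estimator below fits at most $d$ in total, together with a primary resolution level.

### *2.3. The penalised adaptive procedure*

Take $r$ partitions of $\{1,\ldots,N\}$, each into $\nu\le N$ possibly empty blocks. For a set $S$, let $\Gamma(S)$ be the set of indices all of whose $r$ blocks meet $S$. We call the partitions an *$(r,\nu)$-design* if

$$|\Gamma(S)|\le 2N(|S|/\nu)^r+3|S|\log(eN/|S|)\qquad\text{whenever }1\le|S|\le\nu. \tag{4}$$

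For $r=1$, consecutive blocks of nearly equal length satisfy (4). For every $r$, random partitions satisfy it with positive probability (Lemma 6). This is the construction behind Bloom (1970) filters and list-disjunct group testing designs (see Indyk et al., 2010).

Fix $r\ge1$ and $1\le d\le n$, and put $\bar m=\lceil r\log_2d\rceil$. For each $J=0,\ldots,\lceil\log_2n\rceil$, leave the levels $j\le J$ unshrunk. At level $J+m$, for $1\le m\le\bar m$, fix an $(r,\nu_{J,m})$-design with

$$\nu_{J,m}=\left\lfloor\frac1{4r}\min\left\{\frac{d}{\min(m,\bar m+1-m)^2},\ \frac{2^J}{m^4}\right\}\right\rfloor. \tag{5}$$

Levels with $\nu_{J,m}=0$ and levels above $J+\bar m$ are discarded, that is, estimated by zero. The total number of blocks is at most $(d/2)\sum_m m^{-2}<d$.

Give each block a precision $\beta_G\in[0,\infty]$. A coefficient $i$ on a level with a design is multiplied by

$$b_i=\Big(1+\sum_{G\ni i}\beta_G\Big)^{-1}.$$

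Set $b_i=0$ on discarded levels. We choose $(J,\beta)$ to maximise $\ell_J(\beta)-\lambda2^J$, where

$$\ell_J(\beta)=\sum_{j\le J}\frac{\|x_j\|_2^2}{\sigma_n^2}+\sum_{i\text{ above level }J}\left\{\frac{b_ix_i^2}{\sigma_n^2}+\log(1-b_i)\right\}. \tag{6}$$

The second sum is twice the marginal log-likelihood ratio against a zero signal. The penalty concerns only $J$, and the block parameters are not penalised. For $r=1$ the fit within each block is (3).

## 3. Theoretical properties

Let $0<a\le\kappa$. We call $d\ge1$ *admissible for $a$* if

* $a=\kappa$ and $d\le T$; or
* $a<\kappa$ and $d\le n^\gamma$ for a fixed $\gamma<1/(1+2s+a)$.

Since $1+2s+\kappa=2\alpha+1$, the range $1\le d\le T$ is always admissible. The relations $\lesssim$ and $\asymp$ hold for all large $n$, with constants that may depend on $\alpha,p,q,M,r,\gamma,\lambda$ but not on $n$ or $d$. Note that $2s<\kappa$ if and only if $\alpha<\kappa$.

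**Proposition 1.** *Let $\alpha\ne\kappa$ and $a=\min(\kappa,2s)$. If $d$ is admissible for $a$, then*

$$R_{\rm var}(n,d)\asymp\Psi_a(n,d).$$

*This order is attained with disjoint blocks.*

**Proposition 2.** *(a) Fix $r\ge1$ with $2rs\neq\kappa$, and let $a=\min(\kappa,2rs)$. If $d$ is admissible for $a$, then*

$$R_r(n,d)\asymp\Psi_a(n,d).$$

*(b) If $1\le d\le T$, then $R_{\rm prec}(n,d)\asymp\Psi_\kappa(n,d)$.*

When $\alpha<\kappa$, Proposition 1 gives the rate $(nd)^{-2s/(2s+1)}$. So $d$ variance components are worth the same as multiplying the sample size of a linear estimator by $d$. Overlap of depth $r$ replaces $d$ by $d^r$, as long as $2rs<\kappa$. Once $r>\kappa/(2s)$, about $T$ blocks give the minimax rate. Variance components miss that rate even with $d=n^\gamma$ for any $\gamma<1/(1+4s)$, which can exceed $T$ by a power of $n$.

For blocks there is a simple reason for the difference. When variances add, retaining one coefficient also retains noise from the blocks used to cover it. When precisions add, it retains only the intersection of its blocks. The main work in Proposition 1 is to show that non-commuting covariance matrices cannot imitate such intersections.

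That argument does not need independence across levels. For $\alpha<\kappa$ and admissible $d$, the lower bound also holds for any $d$ covariance matrices on the first $n^C$ coefficients, with $C$ fixed.

**Proposition 3.** *There is an absolute constant $\lambda_0$ with the following property. Let $\lambda\ge\lambda_0$, $2rs\ne\kappa$ and $a=\min(\kappa,2rs)$. If $d$ is admissible for $a$, the estimator of Section 2.3 satisfies*

$$\sup_{w\in\Theta}\mathrm E\|\hat w-w\|_2^2\lesssim\Psi_a(n,d).$$

*If $2rs>\kappa$ and $T\le d\le n$, it attains the minimax rate. The same bounds hold when $J$ is fixed at a suitable value depending on $n,d,r,\alpha,p$.*

With $J$ chosen from the data, this estimator does not use $\alpha,p,q$ or $M$.

Finally we return to equal disjoint blocks, with no limit on their number. Call an estimator a *BBN rule* if it either discards each level or applies (3) to it with consecutive blocks of a common dyadic length. These choices may depend on the data in any way.

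**Proposition 4.** *Let $\alpha\ne\kappa$. The infimum over BBN rules of the worst-case risk on $\Theta$ has order*

$$n^{-2\alpha/(2\alpha+1)}\quad\text{if }\alpha>\kappa,\qquad\qquad n^{-4s/(4s+1)}\quad\text{if }\alpha<\kappa.$$

Both rates are faster than the rate $n^{-2s/(2s+1)}$ in Proposition 1 of Wang and Walker (2010), on which we do not rely. Read as printed, their criterion (9) always selects blocks of length one: refinement cannot lower the maximised likelihood, and their weight $\theta^k$ also favours short blocks. That choice is inconsistent at $f=0$.

## 4. Numerical illustration

Table 1 lists the exponent $c$ in the rate $n^{-c}$ for four balls. The entries are computed from the propositions, not from simulations.

**Table 1: Rate exponents. The columns for variance components and for depths 2 and 4 use $d\asymp T$.**

| $(p,\alpha)$ | Linear | Variance components | Best BBN rule | Depth 2 | Depth 4 | Minimax |
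|---|---|---|---|---|---|---|
| $(1,2/3)$ | 0.250 | 0.357 | 0.400 | 0.464 | 0.571 | 0.571 |
| $(1,5/6)$ | 0.400 | 0.550 | 0.571 | 0.625 | 0.625 | 0.625 |
| $(1/2,5/2)$ | 0.667 | 0.778 | 0.800 | 0.833 | 0.833 | 0.833 |
| $(1,3/2)$ | 0.667 | 0.750 | 0.750 | 0.750 | 0.750 | 0.750 |

In the first three rows the best BBN rule uses more than $T$ blocks. The third row has $\alpha>1/p$, so the separation also occurs for classes of continuous functions.

## 5. Conclusion

For $\alpha>2/p-1$ and $d\le T$, disjoint blocks already give the best order available to variance or precision families. For $\alpha<2/p-1$ they remain optimal among variance families, but adding precisions over overlapping blocks gives a faster rate.

Three matters are left open. We have not treated the boundary cases $2rs=\kappa$. For $\alpha<\kappa$, we have not determined $R_{\rm var}(n,d)$ beyond the admissible range. Lastly, Proposition 3 concerns a global maximiser, and for $r\ge2$ we give no efficient algorithm for finding one.

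## A. Appendix

Multiply (2) by $\sqrt n$, so that $x=w+z$ and all risks are multiplied by $n$. Every $w\in\Theta$ then satisfies

$$\|w_j\|_p^2\le M^2nN^{-2s},\qquad N=2^j. \tag{7}$$

Conversely, a vector supported on one level and satisfying (7) lies in $\Theta$.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. For a fixed matrix $0\preceq E\preceq I$, a fixed vector $v$ and $u>0$, each of the following holds with probability at least $1-e^{-u}$:

$$z'Ez\ge\operatorname{tr}E-2\|E\|_F\sqrt u,\qquad z'Ez\le\operatorname{tr}E+2\|E\|_F\sqrt u+2u,\qquad v'z\le\|v\|\sqrt{2u}. \tag{8}$$

The first two are Lemma 1 of Laurent and Massart (2000). The second bound is at most $2\operatorname{tr}E+3u$.

### *A.1. Two matrix lemmas*

A one-parameter family is totally ordered, a property exploited by Kneip (1994). The first lemma is a substitute for several parameters.

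**Lemma 1.** *Let $\Delta>0$. A variance or precision family of $D\times D$ matrices with $d$ parameters is covered by at most $(e+eD/\Delta)^d$ brackets $\{B:B^-\preceq B\preceq B^+\}$, with $0\preceq B^-\preceq B^+\preceq I$ and $\operatorname{tr}(B^+-B^-)\le\Delta$.*

*Proof.* Since $K(I+K)^{-1}=I-(I+K)^{-1}$, it suffices to treat $B(\beta)=(I+\sum\beta_lQ_l)^{-1}$. Put $\mu_l(\beta)=\beta_l\operatorname{tr}\{Q_lB(\beta)\}\ge0$. Then

$$\operatorname{tr}B(\beta)+\sum_l\mu_l(\beta)=D. \tag{9}$$

Let $\eta=\Delta/d$, and divide the parameter space into cells according to the integers $n_l=\lfloor\mu_l/\eta\rfloor$. Their sum is at most $D/\eta$, so there are at most $\binom{\lfloor D/\eta\rfloor+d}{d}\le(e+eD/\Delta)^d$ cells.

Intersect a cell with a large cube $[0,t]^d$, and let $\underline\beta$ and $\bar\beta$ be the coordinatewise infimum and supremum of this set. Every $\beta$ in the set satisfies $B(\bar\beta)\preceq B(\beta)\preceq B(\underline\beta)$. Hence

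$$\beta_l\operatorname{tr}\{Q_lB(\underline\beta)\}\ge n_l\eta,\qquad \beta_l\operatorname{tr}\{Q_lB(\bar\beta)\}\le(n_l+1)\eta.$$

Taking the infimum and supremum over $\beta$ gives $\mu_l(\underline\beta)\ge n_l\eta$ and $\mu_l(\bar\beta)\le(n_l+1)\eta$. By (9), the bracket has trace width at most $d\eta=\Delta$.

As $t\to\infty$, its endpoints converge monotonically to those of a bracket covering the whole cell. Brackets are closed, so limit points are covered too. $\diamond$

The second lemma is specific to variance families.

**Lemma 2.** *If $B^{(1)},\ldots,B^{(D)}$ belong to a variance family of $D\times D$ matrices with $d$ parameters, then*

$$\sum_{i=1}^D\big(B^{(i)}_{ii}\big)^2\le32\,d\,h,\qquad\text{where }h=\max_i\|B^{(i)}\|_F^2.$$

*Proof.* By continuity we may assume that $B^{(i)}=K^{(i)}(I+K^{(i)})^{-1}$ with finite parameters. The $K^{(i)}$ span a space of dimension $d_0\le d$. The case $d_0=0$ is trivial.

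We first select $F_1,\ldots,F_{2d_0}$ from among the $K^{(i)}$, with repetition allowed, such that

$$K^{(i)}=\sum_mc_{im}F_m,\qquad\sum_mc_{im}^2\le1\quad\text{for every }i. \tag{10}$$

Such a selection is a volumetric spanner (Hazan and Karnin, 2016). We recall the exchange argument for its existence (see Bhaskara et al., 2023).

Represent the matrices by vectors in $\mathbb R^{d_0}$, and choose $f_1,\ldots,f_{2d_0}$ among them to maximise the determinant of $\Sigma=\sum f_mf_m'$. Since $\sum f_m'\Sigma^{-1}f_m=d_0$, one selected vector $f$ has $f'\Sigma^{-1}f\le1/2$. Replacing it by any candidate $v$ multiplies the determinant by

$$(1-f'\Sigma^{-1}f)(1+v'\Sigma^{-1}v)+(f'\Sigma^{-1}v)^2.$$

This factor is at most one, so $v'\Sigma^{-1}v\le1$. The coefficients $c_m=f_m'\Sigma^{-1}v$ then give (10).

Each $F_m$ has at most $4h$ eigenvalues greater than one. Let $S_m$ be its spectral part on the remaining eigenvalues. Since $t\le2t/(1+t)$ on $[0,1]$, we have $\|S_m\|_F^2\le4h$.

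Let $U$ be spanned by the eigenvectors of all the $F_m$ with eigenvalues greater than one, and let $P$ project onto $U^\perp$. Then

$$\sum_i(1-P_{ii})^2\le\dim U\le8dh.$$

Also $PK^{(i)}P=\sum_mc_{im}PS_mP$. By (10) and the Cauchy–Schwarz inequality,

$$\sum_i(PK^{(i)}P)_{ii}^2\le\sum_m\sum_i(PS_mP)_{ii}^2\le8dh.$$

Finally, $e_i'(I+K)^{-1}e_i\ge2e_i'v-v'(I+K)v$ for every $v$. Taking $v=Pe_i$ gives

$$B^{(i)}_{ii}\le(1-P_{ii})+(PK^{(i)}P)_{ii}.$$

Squaring and summing completes the proof. $\diamond$

### *A.2. Signals that are hard to estimate*

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Take a variance or precision family of $N\times N$ matrices with $d$ parameters, and let $k\ge C_0d$ divide $N$. Then some $w$ with $k$ non-zero entries, each of modulus $\sqrt{N/k}$, satisfies*

$$\mathrm P\Big(\inf_B\|Bx-w\|^2\ge N/36\Big)\ge1/2.$$

*Proof.* Put $A=\sqrt{N/k}$. Split the indices into $k$ equal groups. Independently in each group, put $\pm A$ at a uniformly chosen position with a uniformly chosen sign. Then $\|w\|^2=N$ and $\mathrm Eww'=I$.

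We use Theorem 6.7 of Boucheron et al. (2013). It states that if $Z$ is a function of independent variables, $Z_g$ is its infimum over the $g$th variable, and $\sum_g(Z-Z_g)^2\le v$, then $\mathrm P(Z>\mathrm EZ+t)\le e^{-t^2/(2v)}$.

Take $Z=(w'Ew)^{1/2}$ with $0\preceq E\preceq I$. This convex function has a subgradient $\xi$ of norm at most one, so $Z-Z_g\le2A\|\xi_g\|$, where $\xi_g$ is the part of $\xi$ in group $g$. Thus $v=4A^2$ is valid, and with probability at least $1-e^{-u}$,

$$(w'Ew)^{1/2}\le(\operatorname{tr}E)^{1/2}+A\sqrt{8u}. \tag{11}$$

Let $\epsilon=10^{-3}$ and $u=\epsilon k\le\epsilon N$, and apply Lemma 1 with $\Delta=\epsilon N$. Use (11) for each $B^+$. Use (8) for each $z'B^-z$, for $w'z$ and for $\|z\|^2$. The total failure probability is at most $4(e+e/\epsilon)^de^{-\epsilon k}$, which is at most $1/2$ if $C_0$ is large.

When all these bounds hold, every $B$ in the family satisfies

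$$\begin{aligned}(z-w)'(Bx-w)&=z'Bz-w'Bw+N-w'z\\&\ge z'B^-z-w'B^+w+N-w'z\\&\ge N\big(1-9\epsilon-2\sqrt\epsilon-2\sqrt{8\epsilon}-\sqrt{2\epsilon}\big)\ge N/2.\end{aligned}$$

Also $\|z-w\|\le3\sqrt N$, so $\|Bx-w\|\ge\sqrt N/6$. By averaging, some fixed $w$ has the required property. $\diamond$

**Lemma 4.** *Take a variance family of $D\times D$ matrices with $d$ parameters. Put $u=d\log(e+eD)+\log D+3$, and let $A\ge16\sqrt u$. For all but at most $512dA^2$ indices $i$, the mean $w=Ae_i$ satisfies*

$$\mathrm P\Big(\inf_B\|Bx-w\|\ge A/4\Big)\ge1/2.$$

*Proof.* Apply Lemma 1 with $\Delta=1$. By (8), with probability at least $1-3e^{-3}$, the following hold for every bracket and every $i$:

$$z'(B^+-B^-)z\le4u,\qquad\|B^-z\|\ge\|B^-\|_F-2\sqrt u,\qquad(B^-z)_i\le\sqrt{2u}.$$

For $B$ in the bracket, $0\preceq B-B^-\preceq B^+-B^-\preceq I$. Hence $\|(B-B^-)z\|^2\le4u$ and $\|B-B^-\|_F\le1$. On this event, therefore, every $B$ in the family satisfies

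$$\|B\|_F\le\|Bz\|+5\sqrt u,\qquad(Bz)_i\le4\sqrt u\quad\text{for all }i.$$

Suppose that the event occurs and that $\|Bx-w\|\le A/4$, where $w=Ae_i$. Then $\|Bz\|\le A/4+\|(I-B)w\|\le5A/4$, so $\|B\|_F\le2A$. Moreover $AB_{ii}+(Bz)_i\ge3A/4$, so $B_{ii}\ge1/2$.

The set of indices $i$ for which the family contains a matrix with $\|B\|_F\le2A$ and $B_{ii}\ge1/2$ is not random. By Lemma 2, with $B^{(i)}=0$ for the other indices, it has at most $512dA^2$ elements. Every index outside this set has the required property. $\diamond$

**Lemma 5.** *Let $w=Ae_1\in\mathbb R^L$, with $L\ge2$ and $1\le A\le\sqrt L$. With probability at least an absolute constant $c_0>0$,*

$$\min_{b\in\mathbb R}\|bx-w\|^2\ge A^2/17.$$

*Proof.* With $Y=z_2^2+\cdots+z_L^2$, the minimum equals $A^2Y/\{(A+z_1)^2+Y\}$. The bound follows on the event $\{|z_1|\le1,\ Y\ge L/4\}$, whose probability is bounded away from zero. $\diamond$

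### *A.3. Designs and approximation*

**Lemma 6.** *An $(r,\nu)$-design exists for all $r\ge1$ and $1\le\nu\le N$.*

*Proof.* In each partition, assign the indices to blocks independently and uniformly. Fix $S$ of size $v\le\nu$ and condition on its assignments. Then $X=|\Gamma(S)\setminus S|$ is a sum of independent indicators with mean at most $\mu=N(v/\nu)^r$. Since $\mathrm Ee^X\le e^{2\mu}$,

$$\mathrm P\{X\ge2\mu+2v\log(eN/v)\}\le(eN/v)^{-2v}.$$

There are at most $(eN/v)^v$ sets of size $v$, so (4) fails with probability at most $\sum_{v\ge1}e^{-v}<1$. $\diamond$

Write $\tau_i^2=1/\sum_{G\ni i}\beta_G$ for the prior variance, and define

$$\mathcal A(w,\beta)=\sum_i\left\{\frac{w_i^2}{1+\tau_i^2}+\log(1+\tau_i^2)\right\}.$$

A discarded level corresponds to $\nu=0$ and $\tau_i=0$.

**Lemma 7.** *Let $w\in\mathbb R^N$ with $\|w\|_p\le\rho$. Put $F=\rho^2(\nu+1)^{-\kappa}$ and $\vartheta=r/(r+\kappa)$. For an $(r,\nu)$-design, and also when $\nu=0$, some $\beta$ satisfies*

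$$\mathcal A(w,\beta)\lesssim F+F^\vartheta N^{1-\vartheta}+\nu\log(eN/\nu),$$

*where the last term is zero if $\nu=0$.*

*Proof.* Taking every $\beta_G=\infty$ gives $\mathcal A\le\rho^2$, which settles $\nu=0$.

Now let $1\le k\le\nu$, and relabel so that $|w_1|\ge|w_2|\ge\cdots$. Then $w_i^2\le\rho^2i^{-2/p}$. If the smallest index $i$ in $G$ is at most $k$, put $\beta_G=r^{-1}(i/k)^{2/p}$. Otherwise put $\beta_G=\infty$. For $i\le k$ this gives $\tau_i^2\ge(k/i)^{2/p}$, so

$$\sum_i\frac{w_i^2}{1+\tau_i^2}\le k\rho^2k^{-2/p}+|w_k|^{2-p}\rho^p\le2\rho^2k^{-\kappa}.$$

For $l\ge0$, let $S_l=\{i:i\le k2^{-l}\}$. Outside $\Gamma(S_0)$ we have $\tau_i=0$. If $i\in\Gamma(S_l)\setminus\Gamma(S_{l+1})$, one of its blocks misses $S_{l+1}$, so $\tau_i^2\le r4^{(l+1)/p}$. Hence, by (4),

$$\sum_i\log(1+\tau_i^2)\lesssim\sum_{l\ge0}|\Gamma(S_l)|\lesssim N(k/\nu)^r+k\log(eN/k).$$

The function $k\log(eN/k)$ increases on $(0,N]$. So for each integer $0\le k\le\nu$, some $\beta$ gives

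$$\mathcal A\lesssim\rho^2(k+1)^{-\kappa}+N\{k/(\nu+1)\}^r+\nu\log(eN/\nu).$$

Let $k_*=(\nu+1)(F/N)^{1/(r+\kappa)}$. If $F<N$, take $k=\lfloor k_*\rfloor$, and each of the first two terms is at most $F^\vartheta N^{1-\vartheta}$. If $F\ge N$, take $k=\nu$, and each is at most $F$. $\diamond$

### *A.4. Proof of Proposition 3*

In Steps 1 and 2 all constants are absolute. The treatment of the penalty follows the usual model selection argument (Birgé and Massart, 2001).

*Step 1: uniform control of the noise.* Consider a pair $(J,m)$ with $\nu=\nu_{J,m}\ge1$, and put $N=2^{J+m}$. By (5), $m\le2^{J/4}$.

Let $\mathcal C_{J,m}$ be the class of sets $\{i:b_i>t\}$ on this level, as $\beta$ and $t\in(0,1)$ vary. Each has the form $\{i:\sum_{G\ni i}\beta_G<1\}$ for some finite $\beta$. Multiplying $\beta$ by a number slightly above one removes any equalities without changing the set. So $|\mathcal C_{J,m}|$ is at most the number of open cells cut out by $N$ hyperplanes in $\mathbb R^{r\nu}$. Using $r\nu\le2^J/(4m^4)$, we obtain

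$$\log|\mathcal C_{J,m}|\le H_{J,m}:=r\nu\log\frac{eN}{r\nu}\le C2^Jm^{-3}. \tag{12}$$

Consider the inequalities

$$\sum_{i\in S}(z_i^2-1)\le2\sqrt{|S|u}+2u,\qquad-\sum_{i\in S'}w_iz_i\le\|w_{S'}\|\sqrt{2u}. \tag{13}$$

Let $W\ge0$ be the least number for which they hold in both of these cases:

* for every such $(J,m)$, with $S\in\mathcal C_{J,m}$, $S'$ its complement within the level, and $u=H_{J,m}+J+m+W$;
* for every $J$, with $S$ the unshrunk indices, $S'$ the discarded indices, and $u=J+W$.

By (8) and a union bound, $\mathrm P(W>t)\le Ce^{-t}$. Hence $\mathrm EW^2\le C$.

*Step 2: an oracle inequality.* Put $\Lambda_J(\beta)=\|w\|^2+2w'z-\ell_J(\beta)$, so that the procedure minimises $\Lambda_J(\beta)+\lambda2^J$. A level with a design contributes

$$\Lambda^{(m)}=\sum_i\left\{(1-b_i)w_i^2+2(1-b_i)w_iz_i-b_i(z_i^2-1)-b_i-\log(1-b_i)\right\}.$$

Let $S_t=\{i:b_i>t\}$, so that $\sum b_i^2=\int_0^12t|S_t|\,dt$. We integrate (13) over $t$. For $t\ge2^{-m}$ use $2\sqrt{|S_t|u}\le t|S_t|/2+2u/t$, and for smaller $t$ use $|S_t|\le N$. This gives

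$$\sum b_i(z_i^2-1)\le\tfrac14\sum b_i^2+5mu+2^{J-m}.$$

The inequalities (13) also imply $-2\sum_{S'}w_iz_i\le\|w_{S'}\|^2/2+4u$ and $\sum_Sz_i^2\le2|S|+3u$. Integrating these against $dt$ and $2t\,dt$ respectively gives

$$-2\sum(1-b_i)w_iz_i\le\tfrac12\sum(1-b_i)w_i^2+4u,\qquad\sum b_i^2z_i^2\le2\sum b_i^2+3u.$$

Since $-b-\log(1-b)\ge b^2/2$, it follows that

$$\Lambda^{(m)}\ge\tfrac12\sum(1-b_i)w_i^2+\tfrac14\sum b_i^2-9mu-2^{J-m}.$$

The loss on this level is therefore at most

$$2\sum(1-b_i)w_i^2+4\sum b_i^2+6u\le16\Lambda^{(m)}+150mu+2^{J-m+4}.$$

The discarded indices have loss $\|w_{S'}\|^2$ and contribute at least $\|w_{S'}\|^2/2-4(J+W)$ to $\Lambda_J$. The unshrunk indices have loss $\|z_S\|^2\le2^{J+2}+3(J+W)$ and contribute $-\|z_S\|^2$.

We now add these bounds. By (12) and $m\le2^{J/4}$, we have $\sum_mm(H_{J,m}+J+m)\le C2^J$ and $W\sum_mm\le2^J+W^2$. Hence, simultaneously for all $(J,\beta)$, the total loss is at most

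$$16\Lambda_J(\beta)+C_12^J+CW^2.$$

Take $\lambda_0=C_1/16$. The selected pair minimises $\Lambda_J(\beta)+\lambda2^J$, so we may compare it with any non-random pair and take expectations. This gives

$$\mathrm E\|\hat w-w\|^2\le16\min_{J,\beta}\Big\{\lambda2^J+\sum_{j>J}\mathcal A(w_j,\beta)\Big\}+C. \tag{14}$$

If $J$ is fixed in advance, the same argument gives (14) at that $J$.

*Step 3: the Besov bound.* Let $d_*=\min(d,T)$ if $a=\kappa$, and $d_*=d$ otherwise. Put $V=(n/d_*^a)^{1/(1+2s)}=n\Psi_a(n,d_*)$ and $J=\lceil\log_2V\rceil$. By (7), the $\ell_p$ radius $\rho_m$ at level $J+m$ satisfies

$$\rho_m^2\le M^2Vd_*^a2^{-2sm}.$$

Since $2^{\bar m}\ge d^r$ and $a\le2rs$, the levels with $m>\bar m$ contribute $O(V)$ to (14). Apply Lemma 7 to the others. By (12), its terms $\nu\log(eN/\nu)$ sum to $O(V)$.

Suppose first that $2rs>\kappa$. Then $d_*\le V$, so (5) gives $\nu+1\gtrsim d_*/m^4$. Hence

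$$F\lesssim Vm^{4\kappa}2^{-2sm},\qquad F^\vartheta N^{1-\vartheta}\lesssim Vm^{4\kappa}2^{-m(2rs-\kappa)/(r+\kappa)}.$$

Suppose next that $2rs<\kappa$, and put $l=\bar m+1-m$. By admissibility, $V/d$ exceeds a positive power of $n$, while $\bar m=O(\log n)$. So (5) gives $\nu+1\gtrsim d/l^2$. Also $\rho_m^2\lesssim V2^{2sl}$, $N\lesssim Vd^r2^{-l}$ and $d\gtrsim2^{l/r}$. Hence

$$F\lesssim Vl^{2\kappa}2^{-l(\kappa-2rs)/r},\qquad F^\vartheta N^{1-\vartheta}=\rho_m^{2\vartheta}\left\{\frac N{(\nu+1)^r}\right\}^{1-\vartheta}\lesssim Vl^{2r}2^{-l(\kappa-2rs)/(r+\kappa)}.$$

In both cases the sum over levels is $O(V)$. Dividing by $n$ completes the proof. $\diamond$

### *A.5. Proofs of Propositions 1 and 2*

*Upper bounds.* With $J$ fixed, the estimator of Section 2.3 uses a block family of depth $r$ at each level. For $r=1$ this is also a variance family. Proposition 3 thus gives the upper bounds in Propositions 1 and 2(a). Taking $r>\kappa/(2s)$ gives the upper bound in Proposition 2(b).

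*The lower bound $\Psi_\kappa$, for all three kinds of family.* Let $k$ be the least power of two with $k\ge C_0d$. If $k^{2\alpha+1}>M^2n$, then $d\gtrsim T$ and the minimax lower bound suffices.

Otherwise let $N$ be the largest power of two with $N^{1+2s}\le M^2nk^{-\kappa}$. Then $k$ divides $N$. The vector in Lemma 3 has $\|w\|_p^2=Nk^\kappa$, so it satisfies (7). Its risk is at least $N/72\gtrsim n\Psi_\kappa(n,d)$.

*The lower bound $\Psi_{2s}$ for variance families, when $2s<\kappa$.* Choose a level of size $N\asymp(nd)^{1/(1+2s)}$, and put $A^2=cN/d\asymp n\Psi_{2s}(n,d)$. For small $c$, the vectors $Ae_i$ satisfy (7), and $512dA^2<N$.

By admissibility, $A^2/d$ exceeds a positive power of $n$, so Lemma 4 applies with $D=N$ for large $n$. Some $i$ then has risk at least $A^2/32$.

The argument is unchanged when $D$ is any fixed power of $n$, after padding the matrices with zeros to include the chosen level. This proves the extension to dependent levels stated in Section 3.

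*The lower bound $\Psi_{2rs}$ for depth $r$, when $2rs<\kappa$.* Indices belonging to exactly the same blocks have the same shrinkage factor, and there are at most $(d+1)^r$ membership patterns.

Put $V=n\Psi_{2rs}(n,d)$, which tends to infinity, and take the smallest level with $N\ge V(d+1)^r$. Some pattern is shared by at least $V$ indices. A single coefficient with $A^2=cV$ at one of them satisfies (7) for small $c$. Lemma 5 gives risk at least $c_0A^2/17$. $\diamond$

### *A.6. Proof of Proposition 4*

*Upper bound.* On a block of length $L$, the estimator (3) satisfies

$$\|\hat w_G-x_G\|\le\sqrt L,\qquad\|\hat w_G\|\le2(\|x_G\|-\sqrt L)_+\le2\|w_G\|+2(\|z_G\|-\sqrt L)_+.$$

By (8), $\mathrm E(\|z_G\|-\sqrt L)_+^2\le2$. The risk of the block is therefore at most a constant times

$$1+\min(\|w_G\|^2,L)\le1+\|w_G\|_p^pL^{1-p/2}.$$

By (7), a level of size $N$ has risk $O\{N/L+(nN^{-2s}L^\kappa)^{p/2}\}$. It also has risk $O(N)$, so the levels with $N\le T$ contribute $O(T)$.

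Let $N_1=n^{1/(2s-\kappa)}$ if $\alpha>\kappa$, and $N_1=n^{2/(1+4s)}$ if $\alpha<\kappa$. Discard the levels with $N>N_1$, at cost $O(nN_1^{-2s})$.

For $T<N\le N_1$, choose a dyadic $L\asymp(N^{2\alpha+1}/n)^{1/(1+2\kappa)}$ in $[1,N]$. The level then has risk $O\{(nN^{\kappa-2s})^{1/(1+2\kappa)}\}$. These bounds form a geometric sequence. The total risk is $O(T)$ if $\alpha>\kappa$, and $O(n^{1/(1+4s)})$ if $\alpha<\kappa$.

*Lower bound.* For $\alpha>\kappa$, use the minimax lower bound. For $\alpha<\kappa$, take a level of size $N=L_0^2$, where $L_0\asymp n^{1/(1+4s)}$ is a power of two. Let $w=Ae_1$ on this level, with $A^2=cL_0$. For small $c$ this satisfies (7).

If the level is discarded or $L\ge L_0$, the first $L_0$ coefficients share a shrinkage factor. By Lemma 5, on an event of probability at least $c_0$, all these choices have loss at least $A^2/17$.

If $L<L_0$, at least $L_0$ blocks contain only noise. Such a block has loss at least $1/2$ when $\|z_G\|^2\ge L+\sqrt L$. By the central limit theorem, this has probability at least some $c_1>0$, uniformly in $L$. Apply Hoeffding's inequality and a union bound over the $\log_2L_0$ lengths. With probability tending to one, all these choices have loss at least $c_1L_0/4$.

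Every BBN rule therefore has risk at least a constant times $L_0$. Dividing by $n$ gives $n^{-4s/(4s+1)}$. $\diamond$
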